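# The Limits of State-Dependent Sampling for Convex Q-learning with Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning approximates a Q-function by solving a linear program (LP) whose constraints are observed Bellman inequalities. Lu, Mehta, Meyn and Neu found that these constraints degenerate when a continuous-time system is sampled quickly, especially if the basis consists of bins. They proposed state-dependent sampling as a remedy. This paper determines how much any such remedy can achieve with a basis of $d$ bins.

We study the LP without tolerance or regularizer. The control problems are Lipschitz problems on the $n$-torus, $n\ge2$, with finitely many inputs, a free terminal time, and a positive lower bound on the cost of each unit of time. There are three main results:

(i) If the bins and data are chosen without knowledge of the costs, the worst-case uniform error in the value function is at least of order $d^{-1/(2n-1)}$. This holds for every sampling rule, even if the dynamics are known.

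(ii) A model-free choice of bins and sampling rule attains this order once every bin–input pair has been observed. The optimal order for periodic sampling with complete data is $d^{-1/(2n)}$.

(iii) With complete data and hold times at most $T\le1/100$, the worst-case $L_1$ error is at least of order $\min\{1,(dT^n)^{-1/(n-1)}\}$, even for running costs between $1/2$ and $2$.

The lower bounds arise because the bins are forced to act as the memory of a deterministic counter.

## 1 Introduction

The LP approach to optimal control goes back to Manne [12]. Convex Q-learning [9] makes it model-free by imposing the Bellman inequality only on observed transitions. Much of the theory concerns boundedness of the resulting program. Lu, Mehta, Meyn and Neu [10] proved that a full-rank feature covariance is enough, and related conditions appear in [5, 11, 13].

Boundedness leaves accuracy open. It is reported in [10] that fast sampling makes many constraints vacuous, particularly for a basis of bins, and that bins were less reliable than random Fourier features of the same dimension. The remedy proposed there is to hold the input until the state changes bin, and the evidence for it is experimental. Since $d$ bins can represent a Lipschitz value function with error $O(d^{-1/n})$, one may hope that a good sampling rule recovers this accuracy. We show that none does.

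With a basis of bins, convex Q-learning is a shortest-path method of the kind studied by Junge and Osinga [7]. Sampling at changes of cell was used in that literature by Grüne and Müller [6], and convergence of related abstractions is proved in [14]. Errors of order $T+h/T$, for period $T$ and mesh $h$, are familiar from semi-Lagrangian schemes [4]. The closest lower bound that we know is due to Delimpaltadakis and Gleizer [3]. It concerns the root-mean-square trajectory error of an abstraction of an autonomous map, and has order $d^{-1/n}$. We know of no earlier lower bound that goes beyond this order for all partitions and sampling rules.

The combinatorial idea used here comes from streaming algorithms. Wang [16] proved that a deterministic read-once branching program needs width $\Omega(M/n)^{n-1}$ to approximate the letter counts of a word of length $M$ over $n$ letters. His proof labels each memory state by its extreme counts, following [1]. We use the same labels in a short steering argument, and also develop a real-valued version.

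We consider the model
$$\dot x=f(x,u),\qquad x\in\mathsf X=\mathbb R^n/\mathbb Z^n,\quad u\in\mathsf U,$$
where $n\ge2$ and $\mathsf U$ is finite. The maximum norm is denoted $|\cdot|$. For scalars and vectors, $\|\cdot\|$ is the distance to the nearest integer point in this norm.

There is a running cost $c\ge0$. An additional input $u^e$ ends the episode at a terminal cost $g\ge0$, as in [14]. The value function is
$$J^\star(x)=\inf\Big\{\int_0^Rc(x(t),u(t))\,dt+g(x(R))\Big\},\qquad x(0)=x, \tag{1}$$
where the infimum is over $R\ge0$ and piecewise constant inputs. Fix $L\ge10n$. A problem $(f,c,g)$ is *admissible* if the following hold.

**(A1)** The functions $f(\cdot,u)$, $c(\cdot,u)$ and $g$ are bounded by $L$ and are $L$-Lipschitz.

**(A2)** Every trajectory of unit duration incurs running cost at least $1/L$.

Constants $C$, and those in $O(\cdot)$, depend only on $n$, $L$ and the number of inputs. Constants $b>0$ depend only on $n$.

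The contributions are organized as follows.

**(i)** Thm. 2.2 shows that order $\varepsilon^{-(2n-1)}$ bins are necessary and sufficient for worst-case uniform accuracy $\varepsilon$. The lower bound allows any bins and data chosen without knowledge of the costs. Its hard model depends on $d$.

**(ii)** Thm. 2.6 quantifies the failure of fast sampling with complete data. For bins of small diameter, it also bounds the loss of the greedy policy from below.

**(iii)** By Cor. 2.8, periodic sampling with complete data requires order $\varepsilon^{-2n}$ bins. State-dependent sampling thus saves exactly one factor of $1/\varepsilon$.

**(iv)** Section 3 contains two examples. In the first, sampling at every change of bin forces a nearly constant solution. In the second, a trigonometric basis attains $L_1$ error $O(d^{-1/n})$ with complete data and fast periodic sampling.

## 2 Convex Q-learning with Bins

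A *transition* $(x,u,\tau)$ applies the input $u\in\mathsf U$ from state $x$ for a hold time $\tau>0$. Its end state is denoted $x'$ and its running cost $\mathcal C$. A *stop record* is a pair $(x,u^e)$. A *data set* is any collection of transitions and stop records.

A *sampling rule* specifies a hold time $\tau(x,u)$ for each pair. Its *complete data* consist of all transitions $(x,u,\tau(x,u))$ and all stop records.

Let $\underline Q(x)$ be the minimum of $Q(x,u)$ over $\mathsf U\cup\{u^e\}$. With zero tolerance and no regularizer, the program of [10] is
$$\begin{aligned}\max_Q\ \ &\langle\mu,Q\rangle\\ \text{s.t. }\ &Q(x,u)\le\mathcal C+\underline Q(x')&&\text{for each transition},\\ &Q(x,u^e)\le g(x)&&\text{for each stop record}.\end{aligned} \tag{2}$$
We write $V=\underline Q$ for a solution $Q$.

In this section $\mathsf X$ is partitioned into at most $d$ Borel sets, called bins, and each $Q(\cdot,u)$ is constant on bins. The finite measure $\mu$ gives positive mass to every bin–input pair.

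The data are *sufficient* if every bin–input pair occurs in them, including the pairs with $u^e$. Otherwise (2) is unbounded. The rank condition of [10] implies sufficiency, since a pair that never occurs gives a zero row in the covariance. A *design* is a partition together with a sufficient data set.

A *chain* is a finite, possibly empty, sequence of transitions from the data, each starting in the bin where its predecessor ended. For a chain $P$, let $\mathcal C(P)$ be its cost, $t(P)$ its duration, and $t_u(P)$ the time it spends on input $u$.

**Proposition 2.1.** *For any design, (2) has a unique solution. The value $Q(x,u^e)$ is the infimum of $g$ over the stop records in $\mathrm{Bin}(x)$, and*
$$V(x)=\inf\{\mathcal C(P)+g(y)\},$$
*where $P$ is a chain from $\mathrm{Bin}(x)$ to $\mathrm{Bin}(y)$ and $(y,u^e)$ is a stop record.*

**Proof** Call the infimum $V^\circ$. Summing constraints along a chain gives $\underline Q\le V^\circ$ for every feasible $Q$. Define $Q^\circ$ on each bin–input pair as the infimum of the corresponding right-hand sides in (2), with $V^\circ$ in place of $\underline Q$. It is finite by sufficiency, and it dominates every feasible $Q$. Since $\underline Q^\circ=V^\circ$, it is itself feasible. ∎

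### 2.1 Sampling and accuracy

**Theorem 2.2.** *The following hold for every $d\ge1$.*

*(i) There is a model $f$, with $n$ inputs and constant vector fields, such that every design with at most $d$ bins satisfies*
$$\|V-J^\star\|_\infty>\frac{d^{-1/(2n-1)}}{1560\,n^2}$$
*for some costs with $(f,c,g)$ admissible.*

*(ii) There is a partition into at most $d$ bins, and a rule that chooses hold times by observing the state trajectory, such that*
$$\|V-J^\star\|_\infty\le C\,d^{-1/(2n-1)}$$
*for every admissible problem and every sufficient data set obtained with this rule. The partition and rule depend only on $(n,L,d)$.*

Part (i) places no restriction on the shapes of the bins, the hold times, or the amount of data.

For the lower bound, take an integer $M\ge5$ and set
$$\ell=\frac1{10M},\qquad\varepsilon=\frac{\ell}{52n}.$$
With $\{e_j\}$ the standard basis, the model is
$$\mathsf U=\{1,\dots,n\},\qquad f(x,1)=e_1,\qquad f(x,j)=e_1+\ell e_j\quad(j\ge2). \tag{3}$$
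Call a design *accurate* if $\|V-J^\star\|_\infty\le\varepsilon$ for this model and all admissible costs.

Holding an input $j\ge2$ for time $\ell$ moves the state sideways by $\ell^2$, which is far below $\varepsilon$ when $M$ is large. Yet $M$ such steps add up to $\ell/10>\varepsilon$. Because (2) remembers only the current bin, the bins must count these steps.

To make this precise, let $\mathsf S=\{x:0.1\le x_1\le0.4\}$ and define the $\mathbb R/\mathbb Z$-valued coordinates
$$\zeta_1(x)=\ell\|x_1\|-\sum_{j\ge2}x_j,\qquad\zeta_j(x)=x_j\quad(j\ge2).$$
For $0\le k\le M$, let $s_k=0.2+k\ell$. A bin is in *layer $k$* if it contains a point with $\|x_1-s_k\|\le2\varepsilon$.

The theorem follows from the next three lemmas, which are proved in the Appendix.

**Lemma 2.3.** *An accurate design has the following properties.*

*(a) Every chain $P$ from $\mathrm{Bin}(x)$ to $\mathrm{Bin}(y)$ satisfies*
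$$\|y_1-x_1\|\le t(P)+2\varepsilon. \tag{4}$$
*If its transitions remain in $\mathsf S$, then for every $j\in\mathsf U$,*
$$\|\zeta_j(y)-\zeta_j(x)\|\le\ell\,t_j(P)+2\varepsilon. \tag{5}$$

*(b) No bin is in two layers. For each bin in a layer $k<M$ and each $j\in\mathsf U$, there is a chain $P$ from that bin to a bin in layer $k+1$ which remains in $\mathsf S$ and satisfies*
$$t(P)\le\ell+4\varepsilon,\qquad t(P)-t_j(P)\le4\varepsilon.$$

**Lemma 2.4.** *An accurate design has at least $M^{2n-1}/(2n)^n$ bins.*

For the upper bound, the idea is to sample on a thin set and to place fine bins only there. A *gated partition* with parameters $(T,h)$ is built from a closed set $\Gamma$ whose complementary components are open cubes of side at most $T$. Each of these cubes is a bin, and $\Gamma$ is divided into bins of diameter at most $h$. The hold time is
$$\tau=\min\big\{KT,\ \inf\{t\ge T:x(t)\in\Gamma\}\big\}. \tag{6}$$
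Periodic sampling is the special case $\Gamma=\mathsf X$.

**Lemma 2.5.** *There is $K>1$, depending only on $L$, such that for every admissible problem, every gated partition, and every sufficient data set obtained using (6),*
$$\|V-J^\star\|_\infty\le C\,(T+h/T).$$

**Proof of Thm. 2.2** For (i), take $M=\lfloor2n\,d^{1/(2n-1)}\rfloor+1$. Then $M^{2n-1}>(2n)^nd$, so by Lemma 2.4 no design with at most $d$ bins is accurate. The claim follows from $\varepsilon=1/(520nM)$ and $M\le3n\,d^{1/(2n-1)}$.

For (ii), let $1/T$ and $1/h$ be integers with $h\le T/2$, and take
$$\Gamma=\{x:x_j\in T\mathbb Z+[0,h]\text{ for some }j\}.$$
This is a union of $n/T$ slabs, each covered by $h^{-(n-1)}$ cubes of side $h$. Its complement consists of $T^{-n}$ open cubes. The number of bins is therefore at most
$$(n+1)\,T^{-1}h^{-(n-1)}. \tag{7}$$
Choose $1/T=\lfloor(d/(n+1))^{1/(2n-1)}\rfloor$ and $h=T^2$, and apply Lemma 2.5. If this integer is less than two, any partition and rule will do, because $V$ and $J^\star$ take values in $[0,L]$. ∎

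### 2.2 Fast sampling

Some of the running costs used for Thm. 2.2 (i) vanish on part of the state space. When the hold time is limited and the data are complete, a lower bound holds for strictly positive costs, and in the weaker $L_1$ norm.

A *greedy policy* applies a fixed minimizer of $Q(x,\cdot)$ at each sampling time. Its cost is infinite if it never stops.

**Theorem 2.6.** *Let $d\ge1$, $0<T\le1/100$, and*
$$\rho=\min\{1,(dT^n)^{-1/(n-1)}\}.$$
*There is a model with $2n$ inputs, and $n$ admissible cost pairs $(c_j,g_j)$ with $1/2\le c_j\le2$, with the following properties. Take any partition into at most $d$ bins, and the complete data of any rule with $0<\inf\tau\le\sup\tau\le T$.*

*(i) We have $V_j\le J_j^\star$ for every $j$, and $\int_{\mathsf X}(J_j^\star-V_j)\,dx\ge b\rho$ for some $j$.*

*(ii) If the bins have diameter at most $b\rho$, then for some $j$ and some initial state $x$, the greedy policy has cost at least $J_j^\star(x)+b\rho$.*

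*For periodic rules, the same statement holds with $\rho=\min\{1,(dT^n)^{-1/n}\}$.*

Lemma 2.5 and (7), applied with a time parameter of order $T/K$, give error $O(T+\rho)$ using hold times at most $T$. The order in (i) is therefore sharp whenever $T\le d^{-1/(2n-1)}$.

For the proof, set
$$\ell=\frac{\rho}{512},\qquad\eta=\frac{\ell}{800n},\qquad t_*=\frac1{200n}.$$
Let $\mathsf U=\{\pm e_1,\dots,\pm e_n\}$, let $\mathbf 1$ be the vector of ones, and define
$$f(x,u)=\mathbf 1+\ell u,\qquad c_j(x,u)=1+\ell u_j+\eta,\qquad g_j(x)=1-\|x_j\|.$$
Since $g_j$ decreases at rate at most $1+\ell u_j$, a trajectory of duration $R$ from $x$ has total cost at least $g_j(x)+\eta R$. Hence $J_j^\star=g_j$.

The errors $D_j=g_j-V_j$ are non-negative by the stop constraints. For a transition within the cube $[0,1/2]^n$, the inequality $V_j(x)\le\mathcal C+V_j(x')$ becomes
$$D_j(x')\le D_j(x)+\eta\tau. \tag{8}$$
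On this cube, the map
$$\Phi(x):=x+D(x)=\mathbf 1-(V_1(x),\dots,V_n(x)) \tag{9}$$
takes at most $d$ values.

A *sampled trajectory* is a sequence of transitions of the rule, each starting at the exact state where its predecessor ended. Call $x\in[0,1/4]^n$ *good* if some sampled trajectory of duration at most $t_*$, possibly empty, leads from $x$ to a state at which $|D|\le2\eta$.

**Lemma 2.7.** *The good points lie in a set of measure at most $4dT(4\ell T)^{n-1}$. For sampling with period $T'\le T$, they lie in a set of measure at most $2d(4\ell T')^n$.*

**Proof of Thm. 2.6** With the respective choices of $\rho$, the bounds in Lemma 2.7 are at most $4^n512^{1-n}$ and $2\cdot4^n512^{-n}$. Both are at most $4^{-n}/2$. So at least half of $[0,1/4]^n$ is not good, and $|D|>2\eta$ there. This gives $\sum_j\int D_j\ge4^{-n}\eta$, which proves (i).

For (ii), suppose the bins have diameter at most $\eta$. If the $j$th greedy policy stops at $x$, then $V_j(x)$ is the infimum of $g_j$ over $\mathrm{Bin}(x)$, so $D_j(x)\le\eta$.

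Suppose that each of the $n$ policies stops within time $t_*/n$ from every state. Starting anywhere in $[0,1/4]^n$, run them in succession, passing to the next policy when the current one would stop. By (8), $|D|\le\eta+\eta t_*\le2\eta$ at the end. Every point would then be good, a contradiction. Hence some policy runs for longer than $t_*/n$ from some state, and its excess cost is at least $\eta t_*/n$. ∎

**Corollary 2.8.** *A uniform grid of at most $d$ bins, with period $d^{-1/(2n)}$ and sufficient data, gives $\|V-J^\star\|_\infty\le Cd^{-1/(2n)}$ for every admissible problem. Conversely, for every $d$ there is a model with $2n$ inputs such that, for every partition into at most $d$ bins and every period, complete data give $\|V-J^\star\|_\infty\ge b\,d^{-1/(2n)}$ for some admissible costs.*

**Proof** The upper bound is Lemma 2.5 with $\Gamma=\mathsf X$ and $h=1/\lfloor d^{1/n}\rfloor$.

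For the converse, take the periodic version of Thm. 2.6 with $T=\min\{1/100,d^{-1/(2n)}\}$. Then $\rho\ge d^{-1/(2n)}$, which settles all periods up to $T$.

For a longer period, fix $x$ with $x_1=-T/4$. Suppose first that $\mathrm{Bin}(x)$ contains a point $y$ with $\|y_1-x_1\|>T/8$. For $c\equiv2$ and $g(z)=\|z_1-x_1\|$ we have $J^\star=g$, so the error exceeds $T/16$ at $x$ or at $y$.

Otherwise take $c\equiv1$ and $g(z)=4\|z_1\|$. The input $e_2$ shows that $J^\star(x)\le T/4$. Every non-empty chain costs more than $T$, and $g\ge T/2$ on $\mathrm{Bin}(x)$. Hence $V(x)\ge T/2$. ∎

## 3 Examples

**Sampling at every change of bin** The rule in [10] takes a sample when the bin changes, or after at most $\bar n$ base steps. Unlike (6), it imposes no minimum hold time beyond one base step. This matters when the same bins serve as the basis.

Consider $\dot x=u$ with $u\in\{\pm e_1,\dots,\pm e_n\}$, running cost $c\equiv1$, and base step $\Delta$. The data come from a single infinite trajectory. At each sampling time, every input has conditional probability at least some $p>0$.

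**Proposition 3.1.** *Almost surely on the event that every bin is visited infinitely often, the following holds for all sufficiently long initial segments of the data. Every $Q$ that is constant on bins and feasible for (2) satisfies*
$$\max\underline Q-\min\underline Q\le(d-1)\Delta.$$

**Proof** Join two bins if the trajectory steps between them infinitely often. The resulting graph is connected.

A base step $x\to y$ that changes bin ends at a sampling time. With conditional probability at least $p^2$, the next two transitions are the single steps $y\to x$ and $x\to y$. By the conditional Borel–Cantelli lemma, this eventually happens on every edge of the graph. The two constraints give $|\underline Q(x)-\underline Q(y)|\le\Delta$, and the claim follows by summing along paths. ∎

**A smooth basis** The lower bounds are due to the use of bins. For comparison, let each $Q(\cdot,u)$ be a trigonometric polynomial of degree at most $N\ge1$ in each coordinate. There are then $d=(2N+1)^n$ basis functions per input. Let $\mu$ be Lebesgue measure times counting measure.

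**Proposition 3.2.** *For an admissible problem and complete data with any period $T\le1/N$, the program (2) has a solution in this class, and every solution satisfies*
$$\int_{\mathsf X}|V-J^\star|\,dx\le C\,d^{-1/n}.$$

The proof combines two standard ideas: smoothing a subsolution [8], and the $L_1$ interpretation of the LP objective [2].

In contrast, for $N\ge100$ and hold times at most $1/N$, Thm. 2.6 applies with $\rho\ge1/9$. A basis of $d$ bins then has worst-case $L_1$ error bounded away from zero. This separation is consistent with the experiments in [10], whose successful runs used Fourier features.

## 4 Conclusion and Future Work

For convex Q-learning with bins, state-dependent sampling improves the optimal worst-case error from order $d^{-1/(2n)}$ to order $d^{-1/(2n-1)}$. No design chosen without knowledge of the costs does better. In particular, the approximation order $d^{-1/n}$ is out of reach for every $n\ge2$.

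Three questions remain. Our upper bounds concern the value function, and we do not know whether the greedy policy can attain the same order. The hard models depend on $d$, so particular systems may permit faster rates. Finally, the lower bounds do not cover bins or sampling times that adapt to the current estimate of $Q$.

## A Appendix

### A.1 Theory behind Thm. 2.2

**Proof of Lemma 2.3** By Prop. 2.1, $V(x)\le\mathcal C(P)+V(y)$. Accuracy then gives, for all admissible costs,
$$J^\star(x)\le\mathcal C(P)+J^\star(y)+2\varepsilon. \tag{10}$$
For $c\equiv1$ and $g(z)=\|z_1-y_1\|$ we have $J^\star=g$, because the first coordinate has unit speed. This proves (4).

For (5), take
$$c(z,u)=\ell\,\mathbb 1\{u=j\}+\operatorname{dist}(z,\mathsf S),\qquad g(z)=\|\zeta_j(z)-\zeta_j(y)\|.$$
The function $g$ is $n$-Lipschitz, and the running cost over a unit of time is at least $0.35^2>1/L$. So the problem is admissible.

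While $0<z_1<1/2$, we have $\dot\zeta_j=\ell\,\mathbb 1\{u=j\}$. Elsewhere, $|\dot\zeta_j|\le2\ell\le0.1\le c$. Thus $g$ never decreases faster than running cost accrues, and $J^\star=g$. Now (10) gives (5).

For (b), the empty chain in (4) shows that first coordinates within a bin differ by at most $2\varepsilon$. Since $\ell>6\varepsilon$, no bin is in two layers.

Take a point $x$ of the given bin with $|x_1-s_k|\le2\varepsilon$, and put $a=s_{k+1}-x_1$. For the costs
$$c(z,u)=1+\mathbb 1\{u\ne j\},\qquad g(z)=3\|z_1-s_{k+1}\|,$$
we have $J^\star(x)\le a$. By accuracy and Prop. 2.1, there is a chain $P$ from $\mathrm{Bin}(x)$ to some $\mathrm{Bin}(y)$ with
$$t(P)+\big(t(P)-t_j(P)\big)+3\gamma\le a+2\varepsilon,\qquad\gamma:=\|y_1-s_{k+1}\|.$$
In particular, $t(P)\le\ell+4\varepsilon$. By (4), $t(P)\ge a-\gamma-2\varepsilon$. Subtracting gives
$$\big(t(P)-t_j(P)\big)+2\gamma\le4\varepsilon.$$
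This is the required bound on $t(P)-t_j(P)$, and it shows that $\mathrm{Bin}(y)$ is in layer $k+1$.

Finally, apply (4) to the initial segments of $P$. Every state along its transitions has first coordinate within $t(P)+2\varepsilon$ of $x_1$, hence within $\ell+8\varepsilon<0.1$ of $s_k\in[0.2,0.3]$. So $P$ remains in $\mathsf S$. ∎

**Proof of Lemma 2.4** Fix one chain as in Lemma 2.3 (b) for each eligible bin and each input $j$, and call it *move $j$*. Fix a root $x^0$ with $x_1^0=s_0$. A word of $k\le M$ moves leads from $\mathrm{Bin}(x^0)$ to a bin in layer $k$.

For a bin $i$ reached in this way, let $N_j(i)$ be the smallest number of occurrences of $j$ in a word leading to $i$. The vector $N$ vanishes at the root. If move $j$ leads from $i$ to $i'$, then coordinatewise
$$N(i')\le N(i)+e_j. \tag{11}$$

Let $i$ be a reachable bin in layer $k$, and choose $y$ in it with $|y_1-s_k|\le2\varepsilon$. For each $j$, a word attaining $N_j(i)$ gives a chain with $t_j\le\ell N_j(i)+4\varepsilon k$. Since $\sum_j\zeta_j(z)=\ell\|z_1\|$, the bound (5) yields
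$$\ell(k\ell-2\varepsilon)\le\sum_j\|\zeta_j(y)-\zeta_j(x^0)\|\le\sum_j\big(\ell^2N_j(i)+4\ell\varepsilon k+2\varepsilon\big).$$
Divide by $\ell^2$, and use $k\le M$ and $1/\ell=10M$:
$$k\le\sum_jN_j(i)+\frac{2+24nM}{52n}\le\sum_jN_j(i)+\frac M2. \tag{12}$$

We claim that every $a\in\mathbb Z_+^n$ with $\sum_ja_j<M/2$ equals $N(i)$ for some reachable bin $i$. Start at the root. Whenever $N(i)\ne a$, choose $j$ with $N_j(i)<a_j$ and make move $j$. By (11), the inequality $N(i)\le a$ is preserved. By (12), the layer stays below $M$, so the next move is always available. Each move raises the layer, so the procedure must end, and it ends with $N(i)=a$.

Counting the vectors with every $a_j<M/(2n)$ shows that at least $(M/2n)^n$ bins are reachable from the root.

By (5), every point $y$ of a reachable bin satisfies, for $j\ge2$,
$$\|y_j-x_j^0\|\le\ell M(\ell+4\varepsilon)+2\varepsilon<\ell/2.$$
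Hence the $(10M)^{n-1}$ roots with $x_2^0,\dots,x_n^0\in\ell\mathbb Z/\mathbb Z$ have disjoint families of reachable bins. The total is at least $M^{2n-1}/(2n)^n$. ∎

**Proof of Lemma 2.5** Since $V$ and $J^\star$ take values in $[0,L]$, we may assume that $T+h/T$ is smaller than any required constant. In particular, $h\le T\le1$.

*Step 1: perturbed value functions.* For $0\le\eta\le1/(2L)$, let $J_\eta$ be the value in (1) with running cost $c-\eta$. By (A2), a trajectory of duration $R$ has perturbed running cost at least $(R-2)/(2L)$. Trajectories of total cost at most $L+1$ therefore have
$$R\le H:=2L(L+1)+2.$$
As $J_\eta\le g\le L$, the infimum may be restricted to $R\le H$. It follows that $J^\star-\eta H\le J_\eta\le J^\star$. By Grönwall's inequality, $J_\eta$ is Lipschitz with constant $\Lambda:=L(H+1)e^{LH}$.

*Step 2: slow motion is expensive.* Set $\sigma=1/(4L\Lambda)$ and $K=1+4/\sigma$. If $|f(x,u)|\le\sigma$, then holding $u$ for unit time keeps the state within $\sigma e^L/L$ of $x$. By (A1) and (A2),
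$$|f(x,u)|\le\sigma\quad\Longrightarrow\quad c(x,u)\ge\frac1L-\sigma e^L\ge\frac1{2L}. \tag{13}$$

Call a transition a *time-out* if it does not end in $\Gamma$. It then stays in one cube during $[T,KT]$, so its mean velocity over that interval has norm at most $1/(K-1)=\sigma/4$. Its velocity varies by at most $L^2KT<\sigma/4$. Hence $|f|<\sigma/2$ throughout a time-out, and (13) gives $\mathcal C\ge KT/(2L)\ge2\Lambda T$.

*Step 3: lower bound on $V$.* Take $\eta=\Lambda h/T$. For a transition from $x$ and any point $y$ in its end bin, we claim that
$$J_\eta(x)\le\mathcal C+J_\eta(y).$$
If the transition ends in $\Gamma$, this follows from $J_\eta(x)\le\mathcal C-\eta\tau+J_\eta(x')$, since $\tau\ge T$ and $\|x'-y\|\le h$. For a time-out, it follows from $\|x-y\|\le2T$ and Step 2.

Sum along a chain. Since $J_\eta\le g$ and all bins have diameter at most $T$, Prop. 2.1 gives
$$V\ge J_\eta-\Lambda T\ge J^\star-C(T+h/T).$$

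*Step 4: construction of a chain.* Fix $x$ and a trajectory $(\bar x,\bar u)$ from $x$, of duration $R\le H$ and cost at most $J^\star(x)+T$. Call a time *slow* if $|f(\bar x,\bar u)|\le\sigma$.

The Lipschitz function $r\mapsto\int_0^rc+J^\star(\bar x(r))$ is non-decreasing and increases by at most $T$. By (13), its derivative at almost every slow time is at least $1/(2L)-\Lambda\sigma=1/(4L)$. The slow times thus have measure at most $4LT$.

Let $a_u(r)$ be the measure of the non-slow times in $[0,r]$ at which $\bar u=u$. We build a chain from $\mathrm{Bin}(x)$ by a variant of sum-up rounding [15]. After $k$ transitions, let $p_u^k$ be the time spent on input $u$, and set
$$r_k=\max\{r\in[0,R]:a_u(r)\le p_u^k\text{ for all }u\}.$$
If $r_k=R$, finish with a stop record $(x^k,u^e)$ in the current bin.

Otherwise, some input $u_k$ has $a_{u_k}(r)>p_{u_k}^k$ for all $r>r_k$. By continuity,
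$$a_{u_k}(r_k)=p_{u_k}^k,\qquad|f(\bar x(r_k),u_k)|\ge\sigma. \tag{14}$$
Append any transition $(x^k,u_k,\tau_k)$ from the current bin. One exists by sufficiency.

With $r_{-1}=0$, the construction ensures that for every $u$,
$$0\le p_u^k-a_u(r)\le KT,\qquad r_{k-1}\le r\le r_k. \tag{15}$$
So the chain has duration at most $H+O(T)$, and it ends after $O(1/T)$ transitions.

For $\varphi=f$ or $\varphi=c$, the functions $r\mapsto\varphi(\bar x(r),u)$ are bounded and $L^2$-Lipschitz. Integration by parts using (15), together with the bound on the slow times, gives for every $k$,
$$\sum_{i<k}\tau_i\,\varphi(\bar x(r_i),u_i)=\int_0^{r_k}\varphi(\bar x,\bar u)\,dr+O(T). \tag{16}$$

*Step 5: upper bound on $V$.* Let $E_k=\|x^k-\bar x(r_k)\|$, and suppose that none of the first $k$ transitions is a time-out. The initial jump within $\mathrm{Bin}(x)$ is at most $T$. Each transition contributes an Euler error $O(T^2)$ and a jump of at most $h$. Hence, modulo $\mathbb Z^n$,
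$$x^k=x+\sum_{i<k}\tau_if(x^i,u_i)+O(T+h/T).$$
By (16),
$$E_k\le C(T+h/T)+L\sum_{i<k}\tau_iE_i.$$
The discrete Grönwall inequality gives $E_k=O(T+h/T)$, uniformly in $k$. Then (14) implies $|f(x^k,u_k)|\ge\sigma/2$, so the next transition is not a time-out either. By induction, the bound on $E_k$ holds along the whole chain.

Applying (16) with $\varphi=c$, and using the Lipschitz property of $c$ and $g$, shows that the chain and its stop record cost at most $J^\star(x)+O(T+h/T)$. ∎

### A.2 Theory behind Thm. 2.6

**Proof of Lemma 2.7** In the periodic case we write $T$ for the period $T'$. Let $x$ be good, and let $x^0$ be a state with $|D(x^0)|\le2\eta$, reached at time $t_0\le t_*$. We continue the trajectory so as to steer $\Phi$ toward the line $x+\mathbb R\mathbf 1$.

Denote the successive states and times by $x^k$ and $t_k$, and end at the first index $m$ with $t_m\ge0.1$. Then $t_m\le0.11$, so the trajectory stays in $[0,1/2]^n$. By (8), the increases of each $D_j(x^k)$ total at most $0.11\eta$. Since $D_j\ge0$ and $D_j(x^0)\le2\eta$,
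$$\sum_{k<m}|D_j(x^{k+1})-D_j(x^k)|\le3\eta. \tag{17}$$

Define a clock by $s_k=\Phi_1(x^k)-x_1$ in the general case, and by $s_k=t_k$ in the periodic case. The deviation from the line is
$$y^k=\Phi(x^k)-x-s_k\mathbf 1.$$
Choose a coordinate $j$ maximizing $|y_j^k|$, and apply $u^k=\pm e_j$ with sign opposite to that of $y_j^k$ (either sign if it is zero). In the general case $y_1^k=0$, and we always choose $j\ge2$.

In both cases, (9) and (17) give
$$y^{k+1}=y^k+\ell\tau_ku^k+w^k,\qquad\sum_k\sum_j|w_j^k|\le6n\eta,\qquad|y^0|\le\ell t_*+2\eta.$$

Call step $k$ *far* if $|y^k|>2\ell T$, and *near* otherwise. Consider
$$\Psi(y)=\sum_j\max\{0,|y_j|-\ell T\}.$$
Adding $\ell\tau_ku^k$ to $y^k$ never increases $\Psi$, and it lowers $\Psi$ by $\ell\tau_k$ at a far step. Adding $w^k$ raises $\Psi$ by at most $\sum_j|w_j^k|$. Consequently,
$$\sum_{k\text{ far}}\tau_k\le nt_*+\frac{8n\eta}{\ell}\le0.02. \tag{18}$$
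Let $\mathcal V$ be the set of at most $d$ values of $\Phi$.

*Periodic case.* The near steps have total duration at least $0.1-t_*-0.02\ge0.07$. There are at most $0.11/T$ multiples of $T$ in $[0,0.1)$. For at least half of these times $t$, therefore,
$$x+t\mathbf 1\in\Omega:=\mathcal V+[-2\ell T,2\ell T]^n.$$
The set $\Omega$ has measure at most $d(4\ell T)^n$.

*General case.* Since $u_1^k=0$, (8) gives $s_{k+1}-s_k\le(1+\eta)\tau_k\le2\tau_k$. Also,
$$s_0\le\tfrac32t_*+2\eta<0.01,\qquad s_m\ge t_m-t_0>0.09.$$
Each $t\in[0.01,0.09]$ thus lies in an interval $[s_k,s_{k+1})$. By (18), the intervals of far steps cover length at most $0.04$. For at least half of the values $t\in[0.01,0.09]$, therefore,
$$x+t\mathbf 1\in\Omega:=\mathcal V+\{0\}\times[-2\ell T,2\ell T]^{n-1}+[0,2T]\mathbf 1.$$
This set has measure at most $2dT(4\ell T)^{n-1}$.

In either case, let $F(z)$ be the fraction of the specified values of $t$ for which $z+t\mathbf 1\in\Omega$. The set $\Omega$ does not depend on $x$, and $\int_{\mathbb R^n}F$ equals its measure. Since $F\ge1/2$ at every good point, Markov's inequality gives both bounds. ∎

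### A.3 Proof of Prop. 3.2

Steps 4 and 5 in the proof of Lemma 2.5 do not use finiteness of the partition. Apply them with $\Gamma=\mathsf X$, singleton bins and $h=0$. Summing constraints along the resulting chain gives $\underline Q\le J^\star+CT$ for every feasible $Q$. Hence
$$Q(\cdot,u)\le J^\star+C/N\quad(u\in\mathsf U),\qquad Q(\cdot,u^e)\le g. \tag{19}$$

Let $\kappa$ be a product of Jackson kernels. It is a non-negative trigonometric polynomial of degree at most $N$ in each coordinate, with unit integral and $m:=\int\|y\|\kappa(y)\,dy\le C/N$.

Put $\eta=L(1+\Lambda)m$, and suppose first that $\eta\le1/(2L)$. With $J_\eta$ as in Step 1, define
$$Q^\circ(\cdot,u)=W:=\kappa*J_\eta-Lm\quad(u\in\mathsf U),\qquad Q^\circ(\cdot,u^e)=\kappa*g-Lm.$$
Then $\underline Q^\circ=W$ and $Q^\circ(\cdot,u^e)\le g$.

Dynamic programming gives $c+\nabla J_\eta\cdot f\ge\eta$ almost everywhere. After convolution,
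$$c+\nabla W\cdot f\ge\eta-L(1+\Lambda)m=0.$$
Integrating along transitions shows that $Q^\circ$ is feasible. By (19) and Step 1, every feasible $Q$ satisfies $Q\le Q^\circ+C/N$. If instead $\eta>1/(2L)$, then $N$ is bounded, and the same inequality holds with the feasible point $Q^\circ=0$.

Any feasible $Q$ with $\langle\mu,Q\rangle\ge\langle\mu,Q^\circ\rangle$ now satisfies
$$\langle\mu,|Q-Q^\circ|\rangle\le2\langle\mu,\max\{0,Q-Q^\circ\}\rangle\le C/N.$$
These functions form a non-empty compact set, so (2) has a solution. For any solution, $\underline Q$ is within $C/N$ of $\underline Q^\circ$ in $L_1$, and hence within $C/N$ of $J^\star$. ∎
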